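# Empirical Bernstein Stopping: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EBStop and EBGStop algorithms of Mnih, Szepesvári and Audibert estimate the mean of a bounded random variable to a prescribed relative error, with a sample size that adapts to the variance. We give a short, self-contained proof of their guarantees, leaving the algorithms and their constants unchanged. Both sample complexity bounds follow from one application of Markov's inequality, with no confidence event and no concentration bound for the empirical variance. We prove the empirical Bernstein bound needed for accuracy rather than citing it. We also close a gap in the original argument concerning the sign of the estimate.

## 1. Introduction

A sampling algorithm must decide when it has seen enough data. If the goal is a small relative error, the right sample size depends on the mean and the variance, and neither is known in advance. Mnih et al. (2008) addressed this with two rules, EBStop and EBGStop. Their main result is that these rules are accurate with high probability and nearly optimal in the number of samples they take.

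Their paper omits the proof of the sample complexity bound, which is given by Mnih (2008). As we recall it, that argument has several stages. It imports the empirical Bernstein bound of Audibert et al. (2007a; 2007b), adds an upper deviation bound for the empirical variance, replaces the random confidence radius by a deterministic one on the resulting good event, and solves for the time at which that radius is small enough.

Our proof avoids these stages. A rule that is still running at time $t$ forces one particular sum of $t$ i.i.d. variables to be large. A Chernoff bound for that sum gives an exponential tail for the stopping time, for every schedule of confidence levels at once. Whether the confidence intervals contain the mean plays no part in this step.

Section 2 proves the empirical Bernstein bound in a form that serves both rules. Section 3 states the theorem and gives the main argument. Section 4 supplies the missing step about the sign, and Section 5 concludes.

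## 2. Bernstein Bounds vs. Empirical Bernstein Bounds

Let $X_1,X_2,\ldots$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, taking values in an interval of length $R$. In all proofs we rescale so that $R=1$. Put $Y_i=X_i-\mu$, let $\overline X_t$ and $\overline Y_t$ be the sample means, and define

$$\overline\sigma_t^2=\frac1t\sum_{i=1}^t(X_i-\overline X_t)^2,\qquad Q_t=\frac1t\sum_{i=1}^tY_i^2=\overline\sigma_t^2+\overline Y_t^2 .$$

The variable $Y=Y_1$ lies in some interval $[-a,1-a]$ with $0\le a\le1$. From $\mathbb E[(Y+a)(1-a-Y)]\ge0$ we get $\sigma^2\le a(1-a)\le\min(a,1-a,1/4)$. Hence

$$\sigma\le 1/2,\qquad |Y|\le B:=1-\sigma^2 .$$

We use two textbook facts about a nonnegative supermartingale $(M_t)$ with constant $M_0$. The first is Ville's inequality, $\mathbb P[\exists t: M_t\ge m]\le M_0/m$ for $m>0$ (Ville, 1939). The second, needed only in Section 4, is that $\mathbb E[M_s;\,s<\infty]\le M_0$ for any stopping time $s$.

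If $\mathbb E e^{f(Y)}\le1$, then Ville's inequality applied to $\exp\sum_{i\le t}f(Y_i)$ gives, for $z>0$,

$$\mathbb P\Big[\exists t\ge n:\ \frac1t\sum_{i=1}^t f(Y_i)\ge z\Big]\le e^{-nz}. \tag{1}$$

The next lemma follows the plan of Audibert et al. (2007a; 2007b): control both tails of the mean and the lower tail of the squares. Comparing standard deviations rather than variances, as Maurer and Pontil (2009) also do, leaves no quadratic inequality to solve.

**Lemma 1 (Empirical Bernstein bound).** *Let $R=1$, $n\ge1$ and $h>0$, and set*

$$q=e^{-nh^2/2},\qquad v=\max(\sigma,h),\qquad b=hv+h^2/6 .$$

*The events $\mathcal B^\pm=\{\exists t\ge n:\pm\overline Y_t>b\}$ each have probability at most $q$. There is also an event $\mathcal V$ of probability at most $q^2$ such that, outside $\mathcal B^+\cup\mathcal B^-\cup\mathcal V$,*

$$|\overline X_t-\mu|\le b\le h\overline\sigma_t+\tfrac32h^2\qquad\text{for all }t\ge n. \tag{2}$$

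*Proof.* Let $\lambda=h/(v+h/3)$ and $\psi=\lambda vh/2$, so that $1-\lambda/3=\lambda v/h$ and $\lambda b-\psi=h^2/2$. For $j\ge2$ we have $\mathbb E|Y|^j\le v^2$ and $j!\ge2\cdot3^{j-2}$. Expanding the exponential gives Bernstein's estimate

$$\log\mathbb E e^{zY}\le\frac{v^2z^2}{2(1-\lambda/3)}=\frac{\psi z^2}{\lambda^2}\qquad(|z|\le\lambda). \tag{3}$$

Thus (1), with $f(y)=\pm\lambda y-\psi$ and $z=h^2/2$, yields $\mathbb P[\mathcal B^\pm]\le q$.

The second inequality in (2) says that $v\le\overline\sigma_t+4h/3$. If $\sigma\le h$, this always holds and we take $\mathcal V=\emptyset$.

Otherwise $h<v=\sigma\le1/2$. Put $\kappa=Bh$ and $\eta=\kappa/(\sigma-\kappa)>0$. For $w\in[0,1]$,

$$e^{-\eta w}\le\frac1{1+\eta w}\le1-\frac{\eta w}{1+\eta}=1-\frac{\kappa w}\sigma .$$

Taking $w=Y^2/B^2$ shows that $f(y)=(\kappa\sigma-\eta y^2)/B^2$ satisfies $\mathbb Ee^{f(Y)}\le1$. Apply (1) with $z=h^2$. Outside an event $\mathcal V$ of probability at most $q^2$, every $t\ge n$ has $\kappa\sigma-\eta Q_t\le\kappa^2$, that is, $\sqrt{Q_t}\ge\sigma-\kappa$. Since $\sqrt{Q_t}\le\overline\sigma_t+|\overline Y_t|$, outside all three events

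$$\sigma\le\overline\sigma_t+\kappa+b=\overline\sigma_t+h\Big(1-\sigma^2+\sigma+\frac h6\Big)\le\overline\sigma_t+h\Big(\frac54+\frac1{12}\Big)=\overline\sigma_t+\frac{4h}3 .\qquad\square$$

Choosing $h^2=2\log(3/\delta)/n$ and $t=n$ recovers the usual empirical Bernstein bound with its usual constants.

## 3. Stopping Rules

Fix $\epsilon,\delta\in(0,1)$ and assume $\mu\ne0$. An *$(\epsilon,\delta)$-stopping rule* reads samples one at a time and halts with an estimate $\hat\mu$ for which $\mathbb P[\,|\hat\mu-\mu|\le\epsilon|\mu|\,]\ge1-\delta$. Write

$$\rho=\frac R{\epsilon|\mu|},\qquad N=\max\Big(\frac{\sigma^2}{\epsilon^2\mu^2},\ \frac R{\epsilon|\mu|}\Big).$$

For variables in $[0,R]$, Dagum et al. (2000) gave a rule that uses on the order of $N\log(2/\delta)$ samples, along with a corresponding lower bound. EBStop and EBGStop allow signed variables at the price of an additional logarithmic term.

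Later work builds other confidence sequences from supermartingales (Howard et al., 2021; Waudby-Smith & Ramdas, 2024). Stopping times for such sequences are studied by Li et al. (2026) and by Hart and Cîrstoiu (2026). Those intervals differ from the ones used here. We do borrow a device familiar from that literature, which is to bound the radius by a linear function of a sum of squares. Li et al. tune the slope to the true variance, as we will. In our case the slope occurs only in the proof.

### 3.1. EBStop and EBGStop

Both rules are instances of Algorithm 1, for deterministic sequences $x_t>0$.

**Algorithm 1** The common form of EBStop and EBGStop

```
LB ← 0,  UB ← ∞,  t ← 1,  draw X_1
while (1+ε)·LB < (1−ε)·UB do
    t ← t+1,  draw X_t
    c_t ← σ̄_t·sqrt(2·x_t/t) + 3·R·x_t/t
    LB ← max(LB, |X̄_t| − c_t)
    UB ← min(UB, |X̄_t| + c_t)
end while
return sgn(X̄_t)·[(1+ε)·LB + (1−ε)·UB]/2
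```

Let $d_k>0$ satisfy $\sum_{k\ge1}d_k\le\delta$.

- **EBStop** uses $x_t=\log(3/d_k)$ with $k=t$.
- **EBGStop** has a parameter $\beta>1$ and a counter $k$, initially $0$. At each time $t\ge2$ it increments $k$ if $t>\lfloor\beta^k\rfloor$. It then uses $x_t=\alpha_k\log(3/d_k)$, where $\alpha_k=\lfloor\beta^k\rfloor/\lfloor\beta^{k-1}\rfloor$.

Call the times that share a value of $k$ the $k$th *block*, and let $n_k$ be the first of them. For EBGStop, $n_k>\beta^{k-1}$, and any later time in the block is at most $\lfloor\beta^k\rfloor$. So throughout the block, $t/n_k\le\alpha_k\le2\beta$ and $k\le1+\log_\beta t$. For both rules, therefore,

$$\frac{x_t}t\ge\frac{\log(3/d_k)}{n_k}\qquad\text{for }t\text{ in block }k. \tag{4}$$

**Theorem 1 (Mnih et al., 2008).** *Let $T$ be the number of samples taken by EBStop or EBGStop.*

*(i) The probability that the rule halts with $|\hat\mu-\mu|>\epsilon|\mu|$ is at most $\delta$.*

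*(ii) Suppose that $d_k\ge\delta/(Dk^p)$ for constants $D\ge1$ and $p>1$. Then $T<\infty$ almost surely, and with probability at least $1-\delta$*

$$T\le2+C\,N\Big(\log\frac3\delta+g(\rho)\Big), \tag{5}$$

*where $g(y)=\log(1+y)$ for EBStop and $g(y)=\log(1+\log(1+y))$ for EBGStop. The constant $C$ depends only on $D$, $p$ and $\beta$. The same bound holds for $\mathbb E[T]$.*

The original choice of $d_k$ corresponds to $D=p/(p-1)$. For $\rho\ge3$, after a change of $C$, (5) is the published bound $CN(\log\frac1\delta+\log\rho)$ for EBStop and $CN(\log\frac1\delta+\log\log\rho)$ for EBGStop. The offsets in (5) keep the statement meaningful for small $\rho$, where those expressions can be negative or undefined.

Negating the samples negates $\hat\mu$ and preserves $T$. We may therefore assume $\mu>0$ as well as $R=1$.

### 3.2. Analysis of Accuracy

Apply Lemma 1 to each block, with $n=n_k$ and $h^2=2\log(3/d_k)/n_k$, so that $q=d_k/3$. Its three bad events have total probability at most $2q+q^2\le d_k$. By (2), (4) and a union bound, with probability at least $1-\delta$,

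$$|\overline X_t-\mu|\le b_k\le c_t\qquad\text{for every }k\text{ and every }t\text{ in block }k, \tag{6}$$

where $b_k$ is the value of $b$ for block $k$. On this event $\mathrm{LB}\le\mu\le\mathrm{UB}$ at all times. When the rule halts,

$$(1-\epsilon)\mu\le(1-\epsilon)\mathrm{UB}\le|\hat\mu|\le(1+\epsilon)\mathrm{LB}\le(1+\epsilon)\mu. \tag{7}$$

At that moment $\mathrm{UB}>0$, and so $\mathrm{LB}>0$. Hence some time $r\le T$, in block $k$ say, has $|\overline X_r|>c_r\ge b_k$. Since (6) gives $\overline X_r>-b_k$, we conclude that

$$\overline X_r>b_k. \tag{8}$$

This proves part (i) if the sign is read at time $r$. Algorithm 1 reads it at time $T$, and Section 4 shows that this fits within the same failure probability.

### 3.3. Analysis of Sample Complexity

The following lemma is the main simplification. It does not use Lemma 1.

**Lemma 2 (Tail of the stopping time).** *For any deterministic sequence $x_t>0$ and every $t\ge2$, Algorithm 1 satisfies*

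$$\mathbb P[T>t]\le\exp\Big(x_t-\frac t{12N}\Big).$$

*Proof.* Let $\theta=1/(6N\epsilon\mu)$. By the definition of $N$, we have $\theta\le1/6$ and $\theta^2\sigma^2\le1/(36N)$.

If $T>t$, then $(1+\epsilon)(|\overline X_t|-c_t)<(1-\epsilon)(|\overline X_t|+c_t)$, so $\epsilon\overline X_t<c_t$. Multiply by $\theta t$, and use $yz\le y^2+z^2/4$ and $\overline\sigma_t^2\le Q_t$:

$$\frac t{6N}+\epsilon\theta\sum_{i=1}^tY_i<\big(\theta\overline\sigma_t\sqrt t\,\big)\sqrt{2x_t}+3\theta x_t\le\theta^2\sum_{i=1}^tY_i^2+x_t .$$

Thus the i.i.d. variables $W_i=\theta^2Y_i^2-\epsilon\theta Y_i$ satisfy $\sum_{i\le t}W_i>t/(6N)-x_t$.

Now $|W_i|\le\frac76\theta|Y_i|\le1$, and $e^w\le1+w+w^2$ for $|w|\le1$. Hence $\mathbb Ee^{W_i}\le1+3\theta^2\sigma^2\le e^{1/(12N)}$. Markov's inequality for $\exp\sum_{i\le t}W_i$ gives the claim. $\square$

*Proof of Theorem 1(ii).* Let $L=\log(3/\delta)>1$. The bounds on $d_k$, $\alpha_k$ and $k$ give $x_t\le K(L+g(t))$ for a constant $K=K(D,p,\beta)$.

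Both choices of $g$ satisfy $g(t)\le g(M)+t/M$ for all $M>0$, because $1+t\le(1+M)e^{t/M}$ and $y\mapsto\log(1+y)$ is increasing and 1-Lipschitz on $[0,\infty)$. Taking $M=24KN$, Lemma 2 gives

$$\mathbb P[T>t]\le\exp\Big(K\big(L+g(24KN)\big)-\frac t{24N}\Big)\qquad(t\ge2).$$

This is at most $\delta$ once $t\ge24N\big[(K+1)L+Kg(24KN)\big]$. Finally, $N\le(1+\rho)^2$ gives $g(24KN)\le g(24K)+2g(\rho)$, which proves (5). Summing the tail bound, truncated at $1$, gives the bound on $\mathbb E[T]$ and hence $T<\infty$ almost surely. $\square$

## 4. The Sign of the Estimate

Mnih et al. (2008) infer $|\overline X_T|>c_T$ from the definition of LB. But LB is a running maximum, so its definition gives this inequality only at some time $r\le T$. Coverage alone does not settle the final sign. For instance, take $\mu=1$ and $\epsilon=1/2$. The successive intervals $4\pm3$ and $-\frac12\pm2$ both contain $\mu$, yet the stopping test first succeeds at the second, whose center is negative.

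Returning the sign of $\overline X_r$ would remove the issue, and this section with it. To prove the theorem for the algorithms as published, we enlarge $\mathcal B^+$ to include a later return of the sample mean to zero. The return probability is bounded by the classical argument behind Lundberg's ruin inequality.

**Lemma 3 (Sign reversal).** *In the setting of Lemma 1, suppose that $\mu>0$ and $q\le1/3$. Let $s$ be the first time $t\ge n$ with $\overline X_t>b$, and let*

$$\mathcal A=\{s<\infty\text{ and }\overline X_t\notin(0,\mu+b]\text{ for some }t\ge s\}.$$

*Then $\mathcal B^+\subseteq\mathcal A$ and $\mathbb P[\mathcal A]\le5q/3$.*

*Proof.* The inclusion holds because $\mu>0$. Keep $\lambda$ and $\psi$ from the proof of Lemma 1.

By (3), $U_t=q\exp(\lambda\sum_{i\le t}Y_i-t\psi)$ is a nonnegative supermartingale. It is at least $1$ whenever $t\ge n$ and $\overline X_t>\mu+b$. Writing $u=U_s$, we have $\mathbb E[u;\,s<\infty]\le q$.

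Let $\gamma=\lambda\min(1,2\mu/b)$. Since $\psi\le\lambda b/2$, (3) also gives

$$\log\mathbb Ee^{-\gamma X_1}\le-\gamma\mu+\frac{\gamma^2b}{2\lambda}\le0 .$$

To have $\overline X_t\le0$ at a time $t>s$, the supermartingale $\exp(-\gamma\sum_{s<i\le t}X_i)$ must reach $e^{\gamma sb}$. Applying Ville's inequality to both supermartingales from time $s$, we obtain on $\{s<\infty\}$

$$\mathbb P[\mathcal A\mid X_1,\ldots,X_s]\le\min\big(1,\ u+e^{-\gamma sb}\big). \tag{9}$$

Suppose first that $2\mu\ge b$. Then $\gamma b=\lambda b=h^2\frac{v+h/6}{v+h/3}\ge\frac78h^2$, because $v\ge h$. So $e^{-\gamma sb}\le q^{7/4}\le2q/3$.

Suppose instead that $2\mu<b$. From $\overline Y_s>b-\mu$ and $\lambda b-\psi=h^2/2$ we get $u\ge e^{-\lambda\mu s}$, so $e^{-\gamma sb}=e^{-2\lambda\mu s}\le u^2$. Considering $u\le2/3$ and $u>2/3$ separately shows that $\min(1,u+u^2)\le5u/3$.

In either case, taking expectations in (9) gives $\mathbb P[\mathcal A]\le5q/3$. $\square$

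*Proof of Theorem 1(i).* In Section 3.2, exclude $\mathcal A$ in place of $\mathcal B^+$ for each block. Since $q=d_k/3\le1/3$, the bad events of block $k$ still have total probability at most

$$\tfrac53q+q+q^2\le3q=d_k .$$

So with probability at least $1-\delta$, no bad event occurs in any block. If the rule then halts, (7) and (8) hold. For the block in (8) we have $s\le r\le T$, and since $\mathcal A$ does not occur, $\overline X_T>0$. Hence $\hat\mu=|\hat\mu|$, and (7) gives $|\hat\mu-\mu|\le\epsilon\mu$. $\square$

## 5. Conclusions and Future Work

We proved the accuracy and sample complexity guarantees of EBStop and EBGStop, with the original confidence radii, from Markov's inequality and basic supermartingale facts. The logarithmic bound, the iterated logarithmic bound and their versions in expectation all come from the single estimate $\mathbb P[T>t]\le e^{x_t-t/(12N)}$.

That estimate uses only the algebraic form of the radius. It would be natural to try the same argument on other procedures driven by empirical variances, such as racing algorithms.
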